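\documentclass[11pt]{amsart}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\ATLs}{\mathrm{ATL}^{*}}
\newcommand{\ATLsmp}{\mathrm{ATL}^{*}_{\mathsf{mp}}}
\newcommand{\LTL}{\mathrm{LTL}}
\newcommand{\TwoExp}{2\textsc{Exptime}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\prd}{\mathcal{P}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\St}{\mathit{St}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\mpf}{\mathit{mp}}
\newcommand{\coal}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\GF}{\mathbf{G}\mathbf{F}\,}
\newcommand{\Par}{\mathrm{Par}}
\newcommand{\MP}{\mathrm{MP}}
\newcommand{\sigup}{\mathit{up}}
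\newcommand{\sigdown}{\mathit{down}}
\newcommand{\signew}{\mathit{new}}

\begin{document}

\title[Mean-Payoff Guarantees by Bounded Counters]
  {Model Checking ATL* with Mean-Payoff Guarantees by Bounded Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Najib's logic $\ATLsmp$ lets a coalition require a temporal property
  together with non-strict lower bounds on limit-inferior mean payoffs. It is
  interpreted over finite concurrent games with perfect information and
  deterministic strategies. Najib proved that model checking with
  one-dimensional constraints is $\TwoExp$-complete, for perfect recall and
  for finite memory, using the theory of mean-payoff parity and energy parity
  games. We give a short proof that imports no result about quantitative
  games. We add one bounded counter to the game and replace the constraint by
  a fairness condition: if the counter underflows infinitely often, then it
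  overflows infinitely often. What remains is an ordinary $\ATLs$ query. The
  two semantics differ only in the weights given to the counter. With one
  counter per dimension and Farkas' lemma, the method also gives
  $\TwoExp$-completeness for conjunctions of lower bounds in any number of
  dimensions, under both semantics. Najib left the perfect-recall case open.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In the alternating-time temporal logic $\ATLs$ \cite{AHK02}, the formula
$\coal{C}\psi$ says that the agents in $C$ can force the temporal property
$\psi$. Najib \cite{Naj26} extended the logic to weighted games. The
modalities of the extension, $\ATLsmp$, have the form
\[
  \coal{C}_{\Lambda}\,\psi ,
\]
where $\Lambda$ is a conjunction of lower bounds on mean payoffs and one
strategy must secure both $\psi$ and $\Lambda$. The main theorem of
\cite{Naj26} states that model checking is $\TwoExp$-complete when each
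constraint mentions at most one dimension, under both perfect-recall and
finite-memory semantics.

Hardness comes from $\ATLs$, so the substance is the upper bound. The proof
in \cite{Naj26} passes to a turn-based game, establishes two strategy
correspondences, and then applies the results of Chatterjee and Doyen
\cite{CD12} on energy parity and mean-payoff parity games. Most of the
difficulty lies in those results. They involve memoryless good-for-energy
strategies, a memory bound proved by induction on priorities, a recursive
algorithm that calls an energy-game solver, and the approximation of
infinite-memory strategies by finite-memory ones \cite{CHJ05}.

We show that all of these can be avoided. Let a counter add up the weights
along a play. Whenever it reaches a bound $B$ or $-B$, it signals $\sigup$ or
$\sigdown$ and returns to zero. For suitable weights and a suitable $B$,
\begin{equation}\label{eq:idea}
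  \coal{C}_{\Lambda}\,\psi
  \qquad\text{is equivalent to}\qquad
  \coal{C}\bigl(\psi \wedge (\GF\sigdown \to \GF\sigup)\bigr) .
\end{equation}
When the opponents have no choices, this follows by cutting a path into
cycles. A known interleaving argument, which we prove in full, reduces the
general case to that one.

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}[(1)]
\item \emph{Reduction to $\ATLs$.} We prove \eqref{eq:idea} for
  one-dimensional constraints, by one argument that covers perfect recall and
  finite memory (Theorem~\ref{thm:elim}).
\item \emph{Model checking.} The main theorem of \cite{Naj26} follows, with
  arbitrary nesting and with weights and thresholds in binary
  (Theorem~\ref{thm:main}). The proof occupies Sections~\ref{sec:one}
  and~\ref{sec:mc}. Table~\ref{tab:imports} lists what it imports.
\item \emph{Several dimensions.} The method extends to arbitrary conjunctions
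  of lower bounds (Theorem~\ref{thm:multi}). For finite memory this reproves
  a theorem of \cite{Naj26} without the multi-energy parity algorithm of
  \cite{CJLS17}. For perfect recall it settles the model-checking problem
  left open in \cite{Naj26}. Theorem~\ref{thm:main} does not depend on this
  extension.
\end{enumerate}

\begin{table}[ht]
  \centering
  \caption{Results used without proof for the one-dimensional theorem.}
  \label{tab:imports}
  \small
  \begin{tabular}{lcc}
    \toprule
    & In \cite{Naj26} & Here \\
    \midrule
    Translation of $\LTL$ to deterministic parity automata & yes & yes \\
    Hardness of $\ATLs$ model checking & yes & yes \\
    An algorithm for parity games & subsumed by the next row & yes \\
    An algorithm for energy parity games & yes & no \\
    Finite memory suffices in energy parity games & yes & no \\
    Reduction of mean-payoff parity to energy parity & yes & no \\
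    \bottomrule
  \end{tabular}
\end{table}

\noindent\textbf{Related work.}
The reduction to one-player games (Lemma~\ref{lem:res}) is not new. It is
Kopczy\'nski's theorem on concave objectives \cite{Kop06}, in the concurrent
and finite-memory form due to Le~Roux \cite[Theorem~2]{LR18}. Our proof is the
usual induction on edges \cite{GZ05,Kop06}, also used in \cite{CD12}. The
lemma yields an algorithm that enumerates the one-player games
\cite[Corollary~6]{LR18}, but here there can be triply exponentially many of
them. We use it only to prove \eqref{eq:idea}.

Three smaller ideas are also borrowed. Chatterjee and Doyen \cite{CD12}
analyse one-player games by distinguishing positive cycles from zero cycles,
and they pass from mean payoff to energy by a small shift of the weights.
Repeating a cycle for longer and longer periods is the device of \cite{CHJ05}.

The closest construction we know is that of Anand et al.\ \cite{AFGLO21}. They
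solve disjunctions of parity and mean-payoff objectives by combining a
resetting mean-payoff automaton with a separating automaton \cite{BC18} for
parity, taking positional determinacy as given. We follow the same principle,
that an automaton need only be accurate on small graphs. Our counter is
independent of the priorities and signals in both directions. The first
feature gives a reduction to $\ATLs$, and the second captures finite memory at
the exact threshold. Bounded energy levels are also used for synthesis in
\cite{BBFR13,AMPR20}, where the bounds come from energy parity games.

Mean-payoff parity games have direct recursive algorithms
\cite{CHJ05,BMOU11}, and a recent preprint solves them in quasipolynomial time
\cite{OAI26}. These could replace \cite{CD12} in the perfect-recall half of
Najib's proof. They rest on attractor decompositions and on a solver for
mean-payoff games.

In several dimensions we use separating hyperplanes, as in \cite{CV13}, and we
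let an opponent announce them, as in \cite{JLS15,CJLS17}. The repeated pruning
of a graph by linear programming goes back to \cite{KS88}, and the dimension
of the span of the cycle weights serves as a rank in \cite{LS19}. Non-negative
combinations of cycles are used for multi-mean-payoff games in
\cite{VCDHRR15}.

\section{A motivating example}\label{sec:example}

Najib \cite{Naj26} separates the two semantics with the following game.

\begin{exa}\label{exa:two}
  One agent moves freely between two states $s$ and $t$, and may stay at
  either. The state $s$ has weight $0$ and is the only state labelled $p$.
  The state $t$ has weight $1$. The agent wants $\GF p$ and mean payoff at
  least $1$. It succeeds by making longer and longer stays at $t$. It fails
  with finite memory, because a periodic play through $s$ has mean payoff
  below $1$.
\end{exa}

Subtracting the threshold gives weights $-1$ at $s$ and $0$ at $t$. For finite
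memory, the counter receives these weights. On a play satisfying $\GF p$ it
signals $\sigdown$ infinitely often and never signals $\sigup$, so both sides
of \eqref{eq:idea} are false.

For perfect recall, we add a small bonus to each weight and rescale, obtaining
$-n$ at $s$ and $1$ at $t$ for some positive integer $n$. The agent can now
wait at $t$ for an $\sigup$ signal before each visit to $s$, so both sides of
\eqref{eq:idea} are true. This waiting strategy does not itself achieve mean
payoff $1$. The reduction preserves the truth of the formula, but a witness
for the left side has to be built afresh.

\section{Models and logic}\label{sec:model}

\subsection{Games, strategies and formulae}

We recall the setting of \cite{Naj26}. A \emph{weighted concurrent game
structure} $\game$ has finitely many agents and a finite set $\St$ of states.
At a state $s$, each agent picks from a finite non-empty set of available
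actions, and the resulting profile $\gamma$ determines the next state
$\tr(s,\gamma)$. Each state carries a set $\lab(s)$ of atomic propositions and
a weight $w(s) \in \mathbb{Z}^d$. The table $\tr$ is given explicitly, and all
numbers are in binary. The mean payoff of a play $s_0s_1\cdots$ in dimension
$j$ is
\[
  \mpf_j = \liminf_{k\to\infty} \frac1k \sum_{t<k} w_j(s_t) .
\]
A \emph{constraint} $\Lambda$ is a conjunction of bounds $\mpf_j \geq q$ with
$q \in \mathbb{Q}$. The empty conjunction is written $\top$. A constraint is
\emph{one-dimensional} if it mentions at most one $j$.

A \emph{strategy} maps each history of states to an available action. It has
\emph{finite memory} if a finite transducer reading the states computes it.
State formulae and path formulae are given by
\[
  \varphi ::= p \mid \neg\varphi \mid \varphi\wedge\varphi
     \mid \coal{C}_{\Lambda}\psi ,
  \qquad
  \psi ::= \varphi \mid \neg\psi \mid \psi\wedge\psi
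     \mid \mathbf{X}\psi \mid \psi\,\mathbf{U}\,\psi .
\]
The Boolean and temporal operators have their usual meaning. The formula
$\coal{C}_{\Lambda}\psi$ holds at $s$ if the agents in $C$ have strategies,
together called a \emph{witness}, such that for all strategies of the other
agents the play from $s$ satisfies $\psi$ and $\Lambda$. Under
\emph{perfect-recall semantics} all strategies are allowed. Under
\emph{finite-memory semantics} both sides are restricted to finite memory. The
logic $\ATLs$ is the fragment in which every constraint is $\top$. We then
omit the subscript and, unless stated otherwise, assume perfect recall.

\subsection{Paths and cycles}

Consider a directed graph with at most $n$ vertices and a weight function $u$
on the vertices. A path $P = v_0\cdots v_k$ has length $|P| = k$ and weight
$u(P) = \sum_{t<k}u(v_t)$. A \emph{cycle} is a closed path of positive length,
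and it may repeat vertices. By cutting out cycles one at a time, we can
\emph{decompose} a finite path into simple cycles, each of length at most $n$,
and a simple path of length less than $n$. A cycle decomposes into simple
cycles alone.

An edge \emph{recurs} in an infinite path if it is taken infinitely often.
Some segment of the path is a cycle whose edges are exactly the recurring
ones. An infinite path is \emph{$u$-bounded} if the $u$-weights of its
prefixes are bounded from below. Vectors are compared componentwise.

If the vertices carry priorities in $\mathbb{N}$, a cycle is \emph{even} when
its least priority is even. An infinite sequence of vertices satisfies $\Par$
when the least priority seen infinitely often is even.

\subsection{Qualitative tools}

We use three classical results, none of which involves weights.
\begin{enumerate}[(F1)]
\item From an $\LTL$ formula of size $m$ one can construct, in time
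  $2^{2^{O(m)}}$, an equivalent deterministic parity automaton with
  $2^{2^{O(m)}}$ states and $2^{O(m)}$ priorities \cite{VW94,Pit07}.
\item A turn-based parity game of size $N$ with $c$ priorities can be solved
  in time $N^{O(c)}$ \cite{Zie98}.
\item Model checking $\ATLs$ is $\TwoExp$-hard \cite{AHK02}.
\end{enumerate}

\section{Reduction to one-player arenas}\label{sec:one}

Fix $\game$, a state $s_0$ and a formula $\coal{C}_{\Lambda}\psi$ in which
$\psi$ is an $\LTL$ formula. For each dimension $j$ mentioned in $\Lambda$,
take the largest threshold $a/b$, with $b>0$, and replace $w_j$ by $bw_j-a$.
Discard the other dimensions. If $\Lambda=\top$, use a single dimension with
weight $0$. The constraint now says that every mean payoff of $w$ is
non-negative, and we call this condition $\MP$. If $\Lambda$ is
one-dimensional, then $d=1$.

\subsection{The product arena}

An \emph{arena} has a finite set $V$ of vertices, an initial vertex $v_0$, and
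a finite non-empty set of moves at each vertex. When the coalition plays the
move $\alpha$ at $v$, the opponents select the next vertex from a non-empty
set $\Delta(v,\alpha)$. The edges of the arena are the pairs $(v,v')$ that can
arise in this way. A strategy maps histories to moves, and its \emph{outcomes}
are the infinite paths from $v_0$ consistent with it. It \emph{wins} an
objective if all its outcomes satisfy that objective.

\begin{defi}[Product]\label{def:product}
  Take the automaton for $\psi$ given by (F1), with states $Q$, initial state
  $q_0$ and transition function $\delta$. The arena $\prd$ has vertices
  $V = \St\times Q$ and initial vertex $(s_0,q_0)$. The moves at $(s,q)$ are
  the joint actions $\alpha$ available to $C$ at $s$, and
  \[
    \Delta\bigl((s,q),\alpha\bigr) =
    \bigl\{ \bigl(\tr(s,(\alpha,\beta)),\, \delta(q,\lab(s))\bigr) :
      \beta \text{ is a joint action of the other agents at } s \bigr\} .
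  \]
  The vertex $(s,q)$ has the weight of $s$ and the priority of $q$. We put
  $n = |V|$.
\end{defi}

The automaton state can be computed from the history with finite memory. We
may therefore identify strategies of $C$ from $s_0$ with strategies in $\prd$,
and this preserves finite memory in both directions.

\begin{lem}[Witnesses]\label{lem:witness}
  \leavevmode
  \begin{enumerate}[\upshape(1)]
  \item A strategy is a witness under perfect-recall semantics iff it wins
    $\Par\wedge\MP$ in $\prd$. If it wins and has finite memory, it is also a
    witness under finite-memory semantics.
  \item Every outcome of a witness under finite-memory semantics satisfies
    $\Par$ and is $w$-bounded.
  \end{enumerate}
\end{lem}

\begin{proof}
  Against a fixed strategy of $C$, the other agents can produce any given
  outcome by playing a predetermined sequence of actions, and they can produce
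  nothing else. An outcome satisfies $\Par$ iff its sequence of states
  satisfies $\psi$. This proves (1).

  For (2), consider the finite graph of reachable pairs of a vertex and a
  memory state of the witness. The other agents need only finite memory to
  reach a given cycle of this graph and repeat it forever. Hence every cycle
  is even and has non-negative weight. The first property gives $\Par$ on
  every infinite path. The second gives $w$-boundedness, by decomposing
  prefixes.
\end{proof}

\subsection{Resolutions}

A \emph{resolution} of an arena is obtained by shrinking each set
$\Delta(v,\alpha)$ to one of its elements. In a resolution the coalition can
follow any infinite path from $v_0$, and finite memory suffices if the path is
ultimately periodic.

\begin{lem}[Resolutions \cite{Kop06,LR18}]\label{lem:res}
  If the coalition wins $\Par\wedge\MP$ in every resolution of an arena
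  $\arena$, then it wins $\Par\wedge\MP$ in $\arena$. If finite memory
  suffices in every resolution, then it suffices in $\arena$.
\end{lem}

\begin{proof}
  The objective ignores finite prefixes. It is also preserved when two
  infinite sequences are interleaved. For $\Par$, the least priority seen
  infinitely often is then the smaller of two even numbers. The condition
  $\MP$ says that for each $\varepsilon>0$ there is a $c$ such that, for all
  $k$, the first $k$ weights sum to at least $-\varepsilon k-c$ in each
  dimension. A prefix of the interleaving consists of a prefix of each
  sequence, so these bounds add.

  We use induction on $\sum_{v,\alpha}|\Delta(v,\alpha)|$. If all these sets
  are singletons, $\arena$ is its own resolution. Otherwise partition some
  $\Delta(z,\alpha)$ into non-empty sets $D_1$ and $D_2$, and let $\arena_i$
  have $D_i$ in its place. Every resolution of $\arena_i$ is one of $\arena$,
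  so by induction there is a winning strategy $\sigma_i$ in $\arena_i$. If
  $\sigma_2$ never plays $\alpha$ at $z$ along its outcomes in $\arena_2$,
  then it has the same outcomes in $\arena$, and we are done. Otherwise choose
  a history $h$ in $\arena_2$, consistent with $\sigma_2$, that ends in $z$
  and has $\sigma_2(h)=\alpha$.

  To play in $\arena$, the coalition keeps two histories $h_1$ and $h_2$, one
  of which is \emph{active}. Initially $h_1=v_0$ is active and $h_2=h$. In
  each round the coalition does the following.
  \begin{enumerate}[(a)]
  \item It plays $\sigma_i(h_i)$, where $h_i$ is active, and observes the next
    vertex $v'$.
  \item If it has just played $\alpha$ at $z$, it makes $h_j$ the active
    history, where $v'\in D_j$.
  \item It appends $v'$ to the active history.
  \end{enumerate}
  Three invariants hold after each round. Each $h_i$ is consistent with
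  $\sigma_i$ in $\arena_i$. The active history ends in the current vertex. The
  inactive history ends in $z$, and its strategy prescribes $\alpha$ there.
  A switch in (b) preserves them, since at that moment both histories end in
  $z$ and both strategies prescribe $\alpha$.

  If only one history grows forever, the play shares a suffix with an outcome
  of $\sigma_1$ or $\sigma_2$. If both do, the play interleaves an outcome of
  $\sigma_1$ with a suffix of an outcome of $\sigma_2$. In either case it
  satisfies $\Par\wedge\MP$. If $\sigma_1$ and $\sigma_2$ have finite memory,
  then in place of $h_i$ it is enough to store its last vertex and the memory
  state of $\sigma_i$.
\end{proof}

\section{Model checking}\label{sec:mc}

In this section $\Lambda$ is one-dimensional, so $w$ takes integer values.

\subsection{A bounded counter}

\begin{defi}[Counter]\label{def:counter}
  Let $u:V\to\mathbb{Z}$ satisfy $|u|\leq U$ for an integer $U\geq1$, and put
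  $B=nU$. The \emph{$u$-counter} holds an integer $x$ with $|x|<B$. On leaving
  a vertex $v$, it computes $y=x+u(v)$. If $y\geq B$, it signals $\sigup$ and
  resets to $0$. If $y\leq-B$, it signals $\sigdown$ and resets to $0$.
  Otherwise it stores $y$. An infinite path is \emph{fair} if its signals
  satisfy $\GF\sigdown\to\GF\sigup$.
\end{defi}

\begin{lem}[Fair paths]\label{lem:counter}
  Let $\rho$ be an infinite path, and start the $u$-counter at any value.
  \begin{enumerate}[\upshape(1)]
  \item If $\rho$ is $u$-bounded, then it is fair.
  \item If $\rho$ is fair, then there is a cycle $Z$ with $u(Z)\geq0$ whose
    edges are exactly the recurring edges of $\rho$.
  \end{enumerate}
\end{lem}

\begin{proof}
  (1) On an unfair path, the resets cut a suffix into infinitely many
  segments, each of weight at most $-B$.

  (2) Discard a prefix so that only recurring edges remain. Suppose that
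  $\sigup$ is signalled infinitely often. Then some segment between
  consecutive resets has weight at least $B$. A simple path has weight less
  than $B$, so the decomposition of this segment contains a cycle of positive
  weight. Take a cycle whose edges are the recurring ones, and insert enough
  copies of the positive cycle into it.

  Otherwise, by fairness, there are only finitely many resets. Some pair of a
  vertex and a counter value occurs infinitely often after the last reset.
  Take two occurrences far enough apart that every recurring edge lies between
  them. The segment between them is a cycle of weight $0$.
\end{proof}

\subsection{Removing the constraint}

Define
\begin{equation}\label{eq:u}
  u = \begin{cases}
        w          & \text{under finite-memory semantics,}\\
        (n+1)\,w+1 & \text{under perfect-recall semantics,}
      \end{cases}
\end{equation}
and let $U=\max\{1,\max|u|\}$. The value of $u$ at $(s,q)$ depends only on
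$s$, so the counter can run on $\game$ itself. Let $\game^u$ be the resulting
unweighted game structure. Its states are the pairs $(s,x)$ with $|x|<B$. The
actions and the update of $s$ are those of $\game$, and $x$ is updated by the
counter. The label of $(s,x)$ is $\lab(s)$ together with the signal, if any,
caused by $x+u(s)$. Here $\sigup$ and $\sigdown$ are fresh propositions.

\begin{thm}[Reduction to $\ATLs$]\label{thm:elim}
  Let $\Lambda$ be one-dimensional and let $\psi$ be an $\LTL$ formula. Under
  perfect-recall or finite-memory semantics, with $u$ as in \eqref{eq:u},
  \[
    \game,s_0\models\coal{C}_{\Lambda}\psi
    \quad\text{iff}\quad
    \game^u,(s_0,0)\models
      \coal{C}\bigl(\psi\wedge(\GF\sigdown\to\GF\sigup)\bigr) .
  \]
  In both cases the right side has its ordinary perfect-recall meaning.
\end{thm}

\begin{proof}
  The history determines the counter value. The right side therefore says that
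  some strategy in $\prd$ has only outcomes that are fair and satisfy $\Par$.

  \emph{From left to right.} Take a witness and apply
  Lemma~\ref{lem:witness}. Its outcomes satisfy $\Par$. They are also
  $u$-bounded: for finite memory because $u=w$, and for perfect recall because
  the mean payoff of $u$ is at least $1$. By Lemma~\ref{lem:counter}(1) they
  are fair.

  \emph{From right to left.} By Lemmas~\ref{lem:witness}(1)
  and~\ref{lem:res}, it suffices to find in each resolution $\res$ of $\prd$ a
  path from $v_0$ that satisfies $\Par\wedge\MP$, and that is ultimately
  periodic in the finite-memory case. Playing the given strategy in $\res$
  produces a fair path satisfying $\Par$. By Lemma~\ref{lem:counter}(2),
  $\res$ has a reachable even cycle $Z$ with $u(Z)\geq0$.

  For finite memory we have $w(Z)\geq0$. Go to $Z$ and repeat it forever.

  For perfect recall, some simple cycle $Y$ in the decomposition of $Z$ has
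  \[
    0 \leq u(Y) = (n+1)\,w(Y)+|Y| .
  \]
  Since $|Y|\leq n$ and $w(Y)$ is an integer, $w(Y)\geq0$. Let $Z_k$ be $Z$
  with $k$ copies of $Y$ inserted. It has the same vertices as $Z$, length
  $\Theta(k)$, and $w$-weight at least $w(Z)$. Go to $Z$ and follow
  $Z_1Z_2Z_3\cdots$. This path satisfies $\Par$. A prefix ending in $Z_k$ has
  length $\Theta(k^2)$ and $w$-weight at least $-O(k)$, so the path also
  satisfies $\MP$.
\end{proof}

\subsection{Model-checking procedure}

\begin{thm}[Najib \cite{Naj26}]\label{thm:main}
  Under perfect-recall semantics and under finite-memory semantics, it is
  $\TwoExp$-complete to decide whether $\game,s\models\varphi$, given $\game$,
  $s$ and an $\ATLsmp$ formula $\varphi$ whose constraints are
  one-dimensional.
\end{thm}

\begin{proof}
  \emph{Upper bound.} Let $\ell$ be the input size. Evaluate the state
  subformulae from the inside out, replacing each by a fresh proposition that
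  marks the states where it holds. This leaves at most $\ell^2$ queries
  $\game,s_0\models\coal{C}_{\Lambda}\psi$ with $\psi$ in $\LTL$. Apply
  Theorem~\ref{thm:elim} to each.

  By (F1), $n\leq2^{2^{O(\ell)}}$. The normalised weights have absolute value
  at most $2^{O(\ell)}$. Hence $B$ and the size of $\game^u$ are at most
  $2^{2^{O(\ell)}}$, while the new path formula has size $O(\ell)$. Form the
  product of $\game^u$ with an automaton for that formula, as in
  Definition~\ref{def:product}. It remains to decide whether the coalition
  wins $\Par$ there. This is a turn-based parity game, in which the opponents
  own the pairs $(v,\alpha)$ and each such pair has the priority of $v$. By
  (F1) and (F2) it can be built and solved in time
  \[
    \bigl(2^{2^{O(\ell)}}\bigr)^{2^{O(\ell)}} = 2^{2^{O(\ell)}} .
  \]

  \emph{Lower bound.} If $\Lambda=\top$, then $u$ is constantly $0$ or
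  constantly $1$, so $\sigdown$ is never signalled. The right side of
  Theorem~\ref{thm:elim} then says in both cases that $C$ can force $\psi$.
  By induction on formulae, the two semantics agree on $\ATLs$, and (F3) gives
  hardness for both.
\end{proof}

\section{Multi-dimensional mean-payoff constraints}\label{sec:multi}

Now let $\Lambda$ be any constraint, so that $w:V\to\mathbb{Z}^d$.
Section~\ref{sec:one} applies unchanged. We use $d$ counters and let a new
opponent choose which linear combination of the dimensions each one reads.

\subsection{Separating vectors}

We need two facts of linear programming \cite{Sch86}. The first is Farkas'
lemma, and the second is Cramer's rule applied to vertices and extreme rays.
\begin{enumerate}[(L1)]
\item For rational $A$ and $b$, either $Ax\geq b$ has a rational solution
  $x\geq0$, or some $\lambda\geq0$ satisfies $\lambda^{\mathsf T}A\leq0$ and
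  $\lambda\cdot b>0$.
\item Let a polyhedron in $\mathbb{R}^d$ be defined by $\lambda\geq0$ and
  finitely many non-strict linear inequalities, whose coefficients and
  constants are integers of absolute value at most $H$, where $H\geq1$. If it
  is non-empty, it has a point with entries at most $(dH)^d$. If the constants
  are all zero, it is a cone generated by integer vectors with entries at most
  $(dH)^d$.
\end{enumerate}

Put $W=\max\{1,\max\|w\|_\infty\}$ and $K=dn(dnW)^d+1$. In place of
\eqref{eq:u}, let $u=w$ for finite memory and $u=Kw+(1,\dots,1)$ for perfect
recall. Put $U=\max\{1,\max\|u\|_\infty\}$ and $M=(dnU)^d$.

\begin{lem}\label{lem:lp}
  Let $Z$ be a cycle of $\prd$, with edge set $S$.
  \begin{enumerate}[\upshape(1)]
  \item Suppose that no cycle with edge set exactly $S$ has $u$-weight at
    least $0$. Then there is $\lambda\in\{0,\dots,M\}^d$ such that
    $\lambda\cdot u(Z)<0$ and $\lambda\cdot u(Y)\leq0$ for every cycle $Y$ in
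    $S$.
  \item In the perfect-recall case, suppose that $u(Z)\geq0$, and decompose
    $Z$ into simple cycles $Y_1,\dots,Y_r$. Then $\sum_i x_iw(Y_i)\geq0$ for
    some non-negative integers $x_i$, not all zero.
  \end{enumerate}
\end{lem}

\begin{proof}
  (1) Let $Y$ range over the simple cycles in $S$. The system
  $\sum_Y x_Yu(Y)\geq-u(Z)$ has no rational solution $x\geq0$. Indeed, given a
  solution with common denominator $m$, we could insert $mx_Y$ copies of each
  $Y$ into $m$ copies of $Z$, contradicting the hypothesis. By (L1), the cone
  of all $\lambda\geq0$ with $\lambda\cdot u(Y)\leq0$ for every $Y$ contains a
  vector with $\lambda\cdot u(Z)<0$. One of the generators given by (L2), with
  $H=nU$, then has the same property. The inequalities extend to all cycles in
  $S$ by decomposition.

  (2) Suppose not. Then the system $\sum_i x_iw(Y_i)\geq0$,
  $\sum_i x_i\geq1$ has no rational solution $x\geq0$. By (L1) and scaling,
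  some $\lambda\geq0$ has $\lambda\cdot w(Y_i)\leq-1$ for all $i$. By (L2) we
  may take its entries to be at most $(dnW)^d$. Then
  $\lambda\cdot u(Y_i)\leq-K+nd(dnW)^d<0$ for all $i$. Summing gives
  $\lambda\cdot u(Z)<0$, which contradicts $u(Z)\geq0$.
\end{proof}

\subsection{Full logic under both semantics}

Add to $\game$ an agent outside $C$, the \emph{auditor}. In each round it
chooses vectors $\lambda_1,\dots,\lambda_d\in\{0,\dots,M\}^d$. There are $d$
counters, and in a round starting at $s$, counter $i$ adds
$\lambda_i\cdot u(s)$. Each works as in Definition~\ref{def:counter}, with
$dMU$ in place of $U$, and has its own signals $\sigup_i$ and $\sigdown_i$. A
further signal $\signew_i$ is raised when $\lambda_i$ differs from its value
in the previous round.

Call the resulting structure $\widehat\game$. Its states record a state of
$\game$, the counter values, and the vectors and signals of the last round.
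The signals are added to the label. In the initial state $\hat s_0$, the state
of $\game$ is $s_0$, all counters and vectors are zero, and there are no
signals. Put
\[
  \theta = \bigwedge_{i=1}^d
    \bigl(\GF\sigdown_i \to \GF(\sigup_i\vee\signew_i)\bigr) .
\]

\begin{lem}[Auditing]\label{lem:audit}
  If $\widehat\game,\hat s_0\models\coal{C}(\psi\wedge\theta)$, then every
  resolution $\res$ of $\prd$ has a reachable even cycle $Z$ with
  $u(Z)\geq0$.
\end{lem}

\begin{proof}
  Suppose that $\res$ has no such cycle. We define sets of edges
  $E_0\supseteq E_1\supseteq\cdots$ of $\res$, each a union of reachable even
  cycles. Let $E_0$ be the union of all of them.

  Each connected component $S$ of $E_{i-1}$ is strongly connected. Its least
  priority is even, because a vertex of that priority lies on an even cycle in
  $S$. So every cycle with edge set $S$ is reachable and even, and
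  Lemma~\ref{lem:lp}(1) applies. It gives $\lambda_S\in\{0,\dots,M\}^d$ such
  that $\lambda_S\cdot u$ is non-positive on all cycles in $S$ and negative on
  at least one. Let $E_i$ be the union, over all components $S$, of the even
  cycles in $S$ on which $\lambda_S\cdot u$ is zero.

  \emph{The set $E_d$ is empty.} First, $\lambda_S\cdot u$ is zero on every
  cycle $Y$ in $E_i\cap S$. To see this, complete each edge of $Y$ by a return
  path in $S$ to a cycle on which $\lambda_S\cdot u$ is zero. In reverse
  order, the return paths form a closed path $Y'$ with
  $\lambda_S\cdot u(Y)+\lambda_S\cdot u(Y')=0$, and neither term is positive.

  Define the \emph{rank} of a component as the dimension of the space spanned
  by the $u$-weights of its cycles. Every component has rank between $1$ and
  $d$. A component of $E_i$ has smaller rank than the component $S$ of
  $E_{i-1}$ containing it, because $\lambda_S$ is orthogonal to the first
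  space and not to the second. Hence $E_d$ has no components.

  \emph{The auditor's strategy.} At a vertex $v$, the auditor chooses
  $\lambda_i=\lambda_S$ if $v$ lies in a component $S$ of $E_{i-1}$, and
  $\lambda_i=0$ otherwise. Let $C$ play a witness for $\psi\wedge\theta$, and
  let the other agents produce the successors prescribed by $\res$. The play
  traces a path $\rho$ of $\res$ that satisfies $\Par$. Its set $I$ of
  recurring edges is the edge set of a reachable even cycle, so
  $I\subseteq E_0$. Choose $1\leq i\leq d$ with $I\subseteq E_{i-1}$ and
  $I\not\subseteq E_i$.

  The set $I$ lies in one component $S$ of $E_{i-1}$, so eventually
  $\lambda_i$ is constantly $\lambda_S$. By $\theta$, a suffix of $\rho$ is
  fair for the weight $\lambda_S\cdot u$. Lemma~\ref{lem:counter}(2) gives a
  cycle $Z$ with edge set $I$ and $\lambda_S\cdot u(Z)\geq0$. This value must
  be zero, and $Z$ is even. Thus $I\subseteq E_i$, a contradiction.
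\end{proof}

\begin{thm}\label{thm:multi}
  Under perfect-recall semantics and under finite-memory semantics, model
  checking $\ATLsmp$ is $\TwoExp$-complete when constraints are arbitrary
  conjunctions of bounds $\mpf_j\geq q$ and the number of dimensions is part
  of the input.
\end{thm}

\begin{proof}
  Hardness follows from Theorem~\ref{thm:main}. For the upper bound we show
  that, for $\psi$ in $\LTL$,
  \[
    \game,s_0\models\coal{C}_{\Lambda}\psi
    \quad\text{iff}\quad
    \widehat\game,\hat s_0\models\coal{C}(\psi\wedge\theta) .
  \]

  \emph{From left to right.} Let $C$ play a witness and ignore the auditor. As
  in Theorem~\ref{thm:elim}, every outcome satisfies $\Par$ and is
  $u$-bounded. If $\signew_i$ occurs only finitely often, then $\lambda_i$
  settles on some $\lambda\geq0$, and the outcome is
  $(\lambda\cdot u)$-bounded. Lemma~\ref{lem:counter}(1), applied to a suffix,
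  gives the $i$-th conjunct of $\theta$.

  \emph{From right to left.} By Lemma~\ref{lem:audit}, each resolution has a
  reachable even cycle $Z$ with $u(Z)\geq0$. For finite memory, go to $Z$ and
  repeat it. For perfect recall, take $Y_i$ and $x_i$ from
  Lemma~\ref{lem:lp}(2), and let $Z_k$ be $Z$ with $kx_i$ copies of each $Y_i$
  inserted. Then $|Z_k|=\Theta(k)$ and $w(Z_k)\geq w(Z)$, so
  $Z_1Z_2\cdots$ satisfies $\Par\wedge\MP$ as before.
  Lemmas~\ref{lem:res} and~\ref{lem:witness}(1) give a witness.

  \emph{Complexity.} For input size $\ell$ we have $d\leq\ell$, and the
  logarithms of $n$, $K$, $U$ and $M$ are at most $2^{O(\ell)}$. The auditor
  has $(M+1)^{d^2}$ actions, and each counter has fewer than $2ndMU$ values.
  So $\widehat\game$ has size $2^{2^{O(\ell)}}$, while $\psi\wedge\theta$ has
  size $O(\ell)$. The procedure and the time bound of Theorem~\ref{thm:main}
  now apply.
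\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For model checking under perfect recall or finite memory, a one-dimensional
mean-payoff constraint can be traded for one bounded counter and one fairness
condition (Theorem~\ref{thm:elim}). The counter has doubly exponentially many
values, but the formula grows only by a constant. The usual $\ATLs$ procedure
therefore still runs in doubly exponential time (Theorem~\ref{thm:main}).
Conjunctions of lower bounds need one counter per dimension and one more
opponent (Theorem~\ref{thm:multi}).

The strategies built in Lemma~\ref{lem:res} can be very large. Our argument
does not recover the memory bounds of \cite{Naj26} or its
$\mathrm{NP}\cap\mathrm{coNP}$ bounds for restricted fragments, which use the
finer theory of quantitative games.

\end{document}
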